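# Kernel Selection in Multi-Class Kernel Fisher Discriminant Analysis with a Conditionally Optimal Approximation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel Fisher discriminant analysis (KFDA) with $c$ classes projects the data onto $r\le c-1$ directions in a feature space. Choosing the kernel that maximizes the Fisher discriminant ratio is known to be a convex problem for two classes, and more generally for $r=c-1$. For smaller $r$ it is not convex. We treat every $r$, over any compact convex set of nonnegative combinations of $p$ given kernels. We show that $p+2$ convex problems yield a kernel within the factor
$$\rho(c,r)=\min\left\{\sqrt{c-1},\ (c-1)/r\right\}$$
of the global optimum. For convex combinations, the method runs in polynomial time, up to an arbitrarily small loss in the factor. Under the randomized exponential time hypothesis, no polynomial-time algorithm achieves the factor $c^{-\epsilon}\rho(c,r)$, for any fixed $0<\epsilon<1/2$ and any efficiently computable $r=r(c)\le c^{1-\epsilon}$. The size of the hard instances is superpolynomial in $c$.

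## 1. Introduction

KFDA is widely used for classification and for supervised dimension reduction. Given training data from $c$ classes, it finds $r$ directions in feature space along which the classes are well separated, as measured by the Fisher discriminant ratio (FDR). At most $c-1$ directions carry any separation. When the aim is a plot or a compact code, far fewer are kept.

The separation that can be achieved depends on the kernel. Kim, Magnani, and Boyd (2006) proved that, for two classes, maximizing it over a convex set of kernels is a convex problem, and is a semidefinite program (SDP) for convex combinations of given kernels. Ye et al. (2008) and Vemulapalli et al. (2014) extended the convex formulation to many classes, with all $c-1$ directions kept.

In this paper, we consider an arbitrary number of directions, with kernels that are nonnegative combinations of $p$ given ones. Convexity is lost as soon as $c=3$ and $r=1$. The kernel that is best for $c-1$ directions is easily seen to be within a factor $(c-1)/r$ of optimal for $r$ directions, and we know of no better earlier guarantee in terms of $c$ and $r$.

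Our main contribution is to determine how well the problem can be approximated. We give a method with ratio $\rho(c,r)$. This ratio equals one for $c=2$ and for $r=c-1$, so it includes the known exact cases, and it improves on $(c-1)/r$ whenever $r<\sqrt{c-1}$. We then show that, under the randomized exponential time hypothesis (ETH), no polynomial-time method improves the ratio by a fixed power of $c$. In this sense, for $r=\lfloor c^\beta\rfloor$ with $0\le\beta<1$, the best exponent is $\min\{1/2,\,1-\beta\}$.

### 1.1. Outline

We describe multi-class KFDA in §2. The selection method and its guarantee are in §3, and the matching lower bound is in §4. We discuss earlier work in §5 and conclude in §6.

### 1.2. Notation and Definitions

A kernel $K$ has feature map $\phi$, with $K(x,x')=\phi(x)^T\phi(x')$. Its Gram matrix on the inputs $x_1,\dots,x_m$ is $G=U^TU$, where $U=[\phi(x_1)\ \cdots\ \phi(x_m)]$.

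For a positive semidefinite matrix $M$, we write $\gamma_1(M)\ge\gamma_2(M)\ge\cdots$ for its eigenvalues, and $S_r(M)$ for the sum of the largest $r$. The function $S_r$ is subadditive, and monotone in the semidefinite order $\preceq$. The symbol $\circ$ denotes the entrywise product. A feasible point of a maximization problem has *ratio* $\alpha$ if $\alpha$ times its value is at least the optimal value.

## 2. Multi-Class Kernel Fisher Discriminant Analysis

### 2.1. Setup

Class $j$ has $m_j$ training inputs. Their images in feature space have sample mean $\mu^j$ and sample covariance $\Sigma^j$, normalized by $m_j$. With $\bar\mu=\frac1c\sum_j\mu^j$, the within-class and between-class scatters are
$$\Sigma^{\rm w}=\sum_{j=1}^c\Sigma^j,\qquad \Sigma^{\rm b}=c\sum_{j=1}^c(\mu^j-\bar\mu)(\mu^j-\bar\mu)^T .$$

### 2.2. Maximum Achievable FDR

Fix $\lambda>0$ and $1\le r\le c-1$. The FDR of linearly independent directions $W=[w_1\ \cdots\ w_r]$ is
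$$\operatorname{tr}\left[\left(W^T(\Sigma^{\rm w}+\lambda I)W\right)^{-1}W^T\Sigma^{\rm b}W\right].\tag{1}$$
(If necessary, we pad the feature space with zero coordinates.) By Ky Fan's maximum principle, the maximum $F_r$ of (1) is the sum of the $r$ largest eigenvalues of $(\Sigma^{\rm w}+\lambda I)^{-1}\Sigma^{\rm b}$. For $c=2$ we have $\Sigma^{\rm b}=(\mu^1-\mu^2)(\mu^1-\mu^2)^T$, and $F_1$ is the objective of Kim et al. (2006).

### 2.3. Expression via the Gram Matrix

Order the inputs by class. Let $a_j\in\mathbb R^m$ equal $1/m_j$ on class $j$ and zero elsewhere, and let $\bar a=\frac1c\sum_ja_j$. Set
$$A=\sqrt c\,[a_1-\bar a\ \cdots\ a_c-\bar a],$$
and let $J$ be block diagonal with blocks $m_j^{-1/2}(I-\mathbf 1\mathbf 1^T/m_j)$. Then $F_r=S_r(M(G))$, where
$$M(G)=\frac1\lambda\left[A^TGA-A^TGJ(\lambda I+JGJ)^{-1}JGA\right]\tag{2}$$
is positive semidefinite with rank at most $c-1$.

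For $X\in\mathbb R^{m\times c}$, define
$$L(G,X)=X^TX+\frac1\lambda(A-JX)^TG(A-JX).$$
With $X_G=(\lambda I+JGJ)^{-1}JGA$, we have
$$L(G,X)-M(G)=\frac1\lambda(X-X_G)^T(\lambda I+JGJ)(X-X_G)\succeq0 .\tag{3}$$
Appendix A derives (2) and (3). Thus $M(G)$ is the least of the matrices $L(G,X)$, each of which is affine in $G$. It follows that $M$ is concave in the semidefinite order.

## 3. Kernel Selection via Convex Optimization

### 3.1. Kernel Selection Problem

We are given Gram matrices $G_1,\dots,G_p$ and a nonempty compact convex set $\Theta\subset\mathbb R^p_+$. We write $M(\theta)$, $L(\theta,X)$, and $F_r(\theta)$ for the quantities above at $G=\sum_i\theta_iG_i$. The problem is
$$\begin{array}{ll}\text{maximize}&F_r(\theta)\\ \text{subject to}&\theta\in\Theta.\end{array}\tag{4}$$

This problem is not convex. With three classes of one point each, $J=0$ and $M$ is linear. We can choose $G_1,G_2$ so that $M(G_1)$ and $M(G_2)$ project onto orthogonal lines, and then $F_1(\theta)=\max\{\theta_1,\theta_2\}$.

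On the other hand, for any $Q\succeq0$, the problem
$$\begin{array}{ll}\text{maximize}&\operatorname{tr}(QM(\theta))\\ \text{subject to}&\theta\in\Theta\end{array}\tag{5}$$
is convex, by (3). Our method solves $p+2$ problems of this form.

1. Solve (5) with $Q=I$. Call the solution $\theta^{\rm a}$ and the optimal value $T$. Let $X=X_G$ at $\theta^{\rm a}$, and set
$$Q_0=X^TX,\qquad Q_i=\tfrac1\lambda(A-JX)^TG_i(A-JX),\quad i=1,\dots,p.$$
2. For $i=0,\dots,p$, solve (5) with $Q=Q_i$ to obtain $\theta^{(i)}$. Let $\theta^{\rm b}$ be the one among these with the largest value of $\gamma_1(M(\theta^{(i)}))$.

**Theorem 1.** *For every $1\le r\le c-1$, the better of $\theta^{\rm a}$ and $\theta^{\rm b}$ has ratio $\rho(c,r)$ for problem (4). If $\Theta$ is the unit simplex, the data are rational, and $0<\eta<1$, then a point with ratio $(1+\eta)\rho(c,r)$ can be computed deterministically in time polynomial in the input size and $\log(1/\eta)$.*

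We prove the first statement in §3.2 and the second in §3.3.

### 3.2. General Guarantee

With the convention $\theta_0=1$, we have $L(\theta,X)=\sum_{i=0}^p\theta_iQ_i$. We first show that
$$\operatorname{tr}L(\theta,X)\le T\qquad\text{for all }\theta\in\Theta.\tag{6}$$
The left-hand side is affine in $\theta$ and equals $T$ at $\theta^{\rm a}$. Since $X_G$ is smooth in $G$, (3) shows that it differs from $\operatorname{tr}M(\theta)$ by $O(\|\theta-\theta^{\rm a}\|^2)$. If (6) failed at some $\theta$, a short step from $\theta^{\rm a}$ toward $\theta$ would increase $\operatorname{tr}M$, which is impossible.

Let $\Gamma=\gamma_1(M(\theta^{\rm b}))$, and fix any $\theta\in\Theta$. From $0\preceq M(\theta)\preceq L(\theta,X)$ we obtain
$$\begin{aligned}\|M(\theta)\|_F^2&\le\sum_{i=0}^p\theta_i\operatorname{tr}(Q_iM(\theta))\\&\le\sum_{i=0}^p\theta_i\operatorname{tr}(Q_iM(\theta^{(i)}))\\&\le\Gamma\sum_{i=0}^p\theta_i\operatorname{tr}Q_i\ \le\ \Gamma T .\end{aligned}\tag{7}$$
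The second inequality uses $\theta_i\ge0$ and the optimality of $\theta^{(i)}$. The last one is (6).

Since $M(\theta^{\rm a})$ has rank at most $c-1$, we have $F_r(\theta^{\rm a})\ge rT/(c-1)$. Also $F_r(\theta^{\rm b})\ge\Gamma$. By the Cauchy–Schwarz inequality and (7),
$$F_r(\theta)^2\le r\|M(\theta)\|_F^2\le(c-1)\,F_r(\theta^{\rm a})F_r(\theta^{\rm b}).$$
This gives the ratio $\sqrt{c-1}$. The ratio $(c-1)/r$ follows from
$$F_r(\theta)\le\operatorname{tr}M(\theta)\le T\le\frac{c-1}{r}F_r(\theta^{\rm a}).$$

The two kernels do not depend on $r$. By concavity of $M$, their average has ratio $2\rho(c,r)$ for all $r$ simultaneously. The proof also applies to other scatter matrices $UAA^TU^T$ and $UJJU^T$ with $\operatorname{rank}A\le c-1$ and $J$ symmetric. For instance, the total scatter may replace $\Sigma^{\rm w}$.

### 3.3. Convex Combinations of Kernels

Now let $\Theta=\{\theta\mid\theta\ge0,\ \mathbf 1^T\theta=1\}$. Taking a Schur complement in (2) turns (5) into the SDP
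$$\begin{array}{ll}\text{maximize}&\operatorname{tr}(QY)\\ \text{subject to}&\begin{bmatrix}\lambda I+JGJ&JGA\\ A^TGJ&A^TGA-\lambda Y\end{bmatrix}\succeq0,\\ &G=\sum_i\theta_iG_i,\quad\theta\in\Theta.\end{array}$$
For $c=2$ and $Q=I$, it is equivalent to the SDP of Kim et al. (2006).

Exact solutions are not needed. Suppose that step 1 supplies any pair $\theta^{\rm a},X$ with
$$\hat T:=\max_{\theta\in\Theta}\operatorname{tr}L(\theta,X)\le(1+\eta)\operatorname{tr}M(\theta^{\rm a}),$$
and that the problems in step 2 are solved with ratio $1+\eta$. Then (7) holds with right-hand side $(1+\eta)\Gamma\hat T$, and $F_r(\theta^{\rm a})\ge r\hat T/((1+\eta)(c-1))$. So the best of the $p+2$ candidates has ratio $(1+\eta)\rho(c,r)$. Comparing their values numerically costs one more factor $1+\eta$, and we compensate by using $\eta/3$ in place of $\eta$.

To find $X$, we minimize $\hat T$, which is a maximum of $p$ convex quadratics in $X$. By (3) and (6) its minimum is $T$, and a minimizer satisfies $\|X\|_F^2\le T\le\max_i\operatorname{tr}(A^TG_iA)/\lambda$. The square roots in $A$ and $J$ can be removed by rescaling the objective and the rows of $X$.

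All subproblems are then convex, with rational data and explicitly bounded domains. The ellipsoid method solves them to additive error $\delta$ in time polynomial in the input size and $\log(1/\delta)$ (Grötschel et al., 1988). This gives relative accuracy as well. Indeed, the objective of (5) at uniform weights is a rational number of polynomial size. If that number is zero, the objective vanishes on $\Theta$, because it is concave and nonnegative. This completes the proof of Theorem 1.

## 4. Hardness Results

The randomized ETH asserts that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $n$ variables in time $O(2^{\delta n})$.

**Theorem 2.** *Assume the randomized ETH. Fix $0<\epsilon<1/2$ and an integer function $1\le r(c)\le c^{1-\epsilon}$ computable in time polynomial in $c$. No randomized polynomial-time algorithm finds, with probability at least $2/3$, a point with ratio $c^{-\epsilon}\rho(c,r(c))$ for every instance of (4) with large $c$ and $r=r(c)$. This holds even when $\Theta$ is the unit simplex, the Gram matrices have equal traces, and all classes have the same size and covariance.*

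For $r>c^{1-\epsilon}$ there is nothing to prove, since then $\rho(c,r)<c^\epsilon$.

### 4.1. Setup

A clause with literals $\ell_1,\ell_2,\ell_3$ is true exactly when $\ell_1+\ell_2+\ell_3=1+s_1+s_2$ for some $s_1,s_2\in\{0,1\}$. By the sparsification lemma (Impagliazzo et al., 2001), the hypothesis therefore rules out a $2^{o(n)}$-time algorithm for deciding whether a system
$$E\sigma=b,\qquad\sigma\in\{0,1\}^n,\tag{8}$$
of $n$ such equations is solvable. For Boolean $\sigma$, each residual is at most $3$ in absolute value, so we may read (8) modulo any prime larger than $3$.

By padding, we assume that $n=k^5$ and that $n$ is large. Split $\sigma$ into $k$ blocks $\sigma^i$ of length $n/k$, so that $E\sigma=\sum_{i=1}^kE_i\sigma^i$. Set
$$c=n^{\lceil2/\epsilon\rceil},\quad r=r(c),\quad s=\lceil\sqrt c/r\rceil,\quad R=rs,\quad\kappa=\lceil s\sqrt r\,\rceil .$$
Writing $\rho=\rho(c,r)$, we have $c^\epsilon\ge n^2$ and
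$$\sqrt c\le R\le r+\sqrt c\le\min\{2c/\rho,\ 2c/n^2\}.\tag{9}$$

Choose a prime $q\in[c^2,2c^2]$, and let $N=q^{2k+1}$. For a vector $g$ over $\mathbb F_q$ and $u\in\mathbb F_N$, put $g[u]=\sum_ig_iu^{i-1}$. If $g\ne0$ has length at most $n$, then $g[u]=0$ for fewer than $n$ values of $u$.

### 4.2. Items and Certificates

We call the elements $k+1,\dots,k+R$ of $\mathbb F_q$ *rows*. Divide them into $r$ groups of size $s$, and let $j(l)$ be the group of row $l$. Let $Z(\xi)=\prod_{i=1}^k(\xi-i)$.

An *item* is a pair $\iota=(l,v)$, where $l$ is a row and $v\in\mathbb F_q^{n/k}$. Its encoding and its fingerprint at $u\in\mathbb F_N$ are
$$e(\iota)=\left(v,\ \frac{v\circ(v-\mathbf 1)}{Z(l)}\right),\qquad f_u(\iota)=\big(e(\iota)[u],\ (E_1v)[u],\dots,(E_kv)[u]\big).$$
Two distinct items have the same fingerprint for fewer than $n$ values of $u$ if they lie in the same row.

A *certificate* is a pair $(u,\tau)$, where $u\in\mathbb F_N$ and $\tau=(\tau_0,\dots,\tau_k)$ is a list of polynomials over $\mathbb F_N$ of degree less than $k$ satisfying
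$$\sum_{i=1}^k\tau_i(i)=b[u].$$
It *agrees* with the item $\iota=(l,v)$ if $\tau(l)=f_u(\iota)$.

We use two properties of this construction.

**(a)** *If (8) is solvable, there are $R$ items, one per row, and $N$ certificates, one per $u$, such that each of these certificates agrees with each of these items.*

To see this, let $\hat v(\xi)$ be the vector polynomial of degree less than $k$ with $\hat v(i)=\sigma^i$. Since $\sigma$ is Boolean, $\hat h=\hat v\circ(\hat v-\mathbf 1)/Z$ is also a vector polynomial of degree less than $k$. Take the items $(l,\hat v(l))$ and the certificates
$$\tau_0(\xi)=(\hat v(\xi),\hat h(\xi))[u],\qquad\tau_i(\xi)=(E_i\hat v(\xi))[u].\tag{10}$$
These are valid because $\sum_i\tau_i(i)=(E\sigma)[u]=b[u]$.

**(b)** *Suppose (8) is unsolvable, and fix $2k$ items in distinct rows. For fewer than $n$ values of $u$ is there a certificate $(u,\tau)$ that agrees with all of them.*

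Let $(\hat v,\hat h)$, of degree less than $k$, interpolate the encodings of the first $k$ items at their rows. Any certificate that agrees with those $k$ items satisfies (10).

If one of the remaining items $\iota=(l,v)$ has $g=e(\iota)-(\hat v(l),\hat h(l))\ne0$, then agreement with it forces $g[u]=0$. Otherwise, $\hat v\circ(\hat v-\mathbf 1)-Z\hat h$ vanishes at $2k$ points and has degree less than $2k$, so it is zero. Each $\hat v(i)$ with $1\le i\le k$ is then Boolean, and hence $g=\sum_iE_i\hat v(i)-b\ne0$. Validity of the certificate again forces $g[u]=0$. In both cases $g$ does not depend on the certificate, which proves (b).

### 4.3. The KFDA Instance

An input vector $x=(y,z)$ has one coordinate $y_\iota$ for each item, and $r$ coordinates $z_{u,\tau,1},\dots,z_{u,\tau,r}$ for each certificate. Each item and each certificate supplies one kernel, namely the linear kernel on its own coordinates. Their weights are denoted $\theta_\iota$ and $\theta_{u,\tau}$.

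Define an integer matrix $C$ by
$$(Cx)_{u,l,\zeta}=\kappa\sum_{v:\,f_u(l,v)=\zeta}y_{(l,v)}-N\sum_{\tau:\,\tau(l)=\zeta}z_{u,\tau,j(l)},\tag{11}$$
for all $u\in\mathbb F_N$, rows $l$, and $\zeta\in\mathbb F_N^{k+1}$. The second sum runs over certificates $(u,\tau)$. Let $C_1,\dots,C_\nu$ be the rows of $C$.

Let $d=\lfloor(c-1)/2\rfloor$, and let $\Pi$ be a matrix of independent random signs with $d$ rows $\pi_1,\dots,\pi_d$ and one column per item. The class means are the $2d$ vectors $(\pm\pi_i,0)$, together with one or two zero vectors. The class with mean $\mu$ consists of the $2\nu$ points $\mu\pm C_i$. We set $\lambda=c/\nu$.

Adding a nonnegative constant to a kernel changes neither scatter, so we can equalize the traces in this way. There are $Rq^{k^4}$ items and at most $N^{1+k(k+1)}$ certificates, and $\nu=RN^{k+2}$. The instance can therefore be written down in time $2^{O(n^{4/5}\log n)}$.

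Let $D$ be the diagonal matrix that gives each coordinate the weight of its kernel, and let $B$ be the map $(y,z)\mapsto y$. With the feature map $x\mapsto D^{1/2}x$,
$$\Sigma^{\rm b}=2c\,D^{1/2}B^T\Pi^T\Pi BD^{1/2},\qquad\Sigma^{\rm w}+\lambda I=\frac c\nu\left(I+D^{1/2}C^TCD^{1/2}\right).$$
Consequently $F_r(\theta)=2\nu\,S_r(\Pi P\Pi^T)$, where
$$P=BD^{1/2}\left(I+D^{1/2}C^TCD^{1/2}\right)^{-1}D^{1/2}B^T\preceq\operatorname{diag}(\theta_\iota).$$

The ellipsoid $\mathcal E=\{P^{1/2}\omega\mid\|\omega\|_2\le1\}$ consists of those $y$ for which some $z$ satisfies
$$\sum_\iota\frac{y_\iota^2}{\theta_\iota}+\sum_{u,\tau,j}\frac{z_{u,\tau,j}^2}{\theta_{u,\tau}}+\|Cx\|_2^2\le1.\tag{12}$$
(Coordinates of weight zero must vanish.) In particular, $P_{\iota\iota}=\max_{y\in\mathcal E}y_\iota^2$. The Cauchy–Schwarz inequality also gives $\|y\|_1\le1$ on $\mathcal E$.

We need the restricted isometry property (Baraniuk et al., 2008, Theorem 5.2). There are absolute constants $c_1,c_2>0$ such that a $d\times n_0$ random sign matrix satisfies, with probability at least $1-2e^{-c_2d}$,
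$$\tfrac d2\|y\|_2^2\le\|\Pi y\|_2^2\le2d\|y\|_2^2\tag{13}$$
for all $y$ with at most $t$ nonzero entries, provided $t\le c_1d/\log(n_0/t)$. Here $\log n_0=o(n)$, so we may take $t=\lfloor c/n\rfloor$. By (9), $R\le t$. We assume (13) from now on.

For arbitrary $y$, sort the entries by decreasing magnitude and cut them into blocks of size $t$. The $\ell_2$ norm of each block after the first is at most $t^{-1/2}$ times the $\ell_1$ norm of the preceding block. Applying (13) to each block gives
$$\|\Pi y\|_2^2\le4d\left(\|y\|_2^2+\|y\|_1^2/t\right).\tag{14}$$

### 4.4. The Solvable Case

We show that if (8) is solvable, then some $\theta$ has
$$S_r(\Pi P\Pi^T)\ge\frac{\rho}{64}\cdot\frac{dr}{c}.\tag{15}$$

Give weight $1/(2R)$ to each item in (a), and weight $1/(2N)$ to each certificate in (a). For each group $j$, define $x^j=(y^j,z^j)$ as follows. Set $y_\iota=1/\kappa$ for the $s$ chosen items in group $j$, and $z_{u,\tau,j}=1/N$ for the $N$ chosen certificates. All other coordinates are zero.

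By (a), $Cx^j=0$. The left-hand side of (12) at $x^j$ equals $2Rs/\kappa^2+2\le4$, and $\|y^j\|_2^2=s/\kappa^2\ge1/(4R)$. The vectors $x^j$ have disjoint supports. Hence $\mathcal E$ contains the ball of squared radius $1/(16R)$ in the $r$-dimensional span of the $y^j$.

This span is supported on $R\le t$ coordinates. By (13), $\Pi P\Pi^T$ has $r$ eigenvalues that are at least $d/(32R)$. Now (15) follows from (9).

### 4.5. The Unsolvable Case

We show that if (8) is unsolvable, then every $\theta$ in the simplex has
$$S_r(\Pi P\Pi^T)\le12n\cdot\frac{dr}{c}.\tag{16}$$

Call an item *heavy* if $\theta_\iota>1/q$. There are fewer than $q$ heavy items. Discard each $u$ at which two heavy items in one row share a fingerprint. Also discard each $u$ at which some certificate agrees with $2k$ heavy items in distinct rows. By (b), at most $n(q^2+q^{2k})\le N/2$ values are discarded.

Let $\mathcal U$ be the remaining set. A certificate with $u\in\mathcal U$ agrees with at most one heavy item per row, and hence with fewer than $2k$ heavy items in all.

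Fix a heavy item $\iota=(l,v)$. Let $\mathcal A_\iota$ be the set of certificates with $u\in\mathcal U$ that agree with $\iota$. Averaging (11), with $\zeta=f_u(\iota)$, over $u\in\mathcal U$ gives
$$y_\iota=\frac{N}{\kappa|\mathcal U|}\sum_{(u,\tau)\in\mathcal A_\iota}z_{u,\tau,j(l)}-\sum_{\iota'}\beta_{\iota'}y_{\iota'}+\frac1{\kappa|\mathcal U|}\sum_{u\in\mathcal U}(Cx)_{u,l,f_u(\iota)}.$$
Here $\iota'$ ranges over the other items in row $l$. The coefficient $\beta_{\iota'}$ is the fraction of $u\in\mathcal U$ with $f_u(\iota')=f_u(\iota)$, so $0\le\beta_{\iota'}\le2n/N$. The Cauchy–Schwarz inequality and (12) yield
$$P_{\iota\iota}\le\frac4{\kappa^2}\sum_{(u,\tau)\in\mathcal A_\iota}\theta_{u,\tau}+\frac{4n^2}{N^2}+\frac2{\kappa^2N}.$$

We sum this bound over the heavy items. Each certificate is counted fewer than $2k$ times. Since $\kappa^2\le4R^2\le4q$ and $N=q^{2k+1}$, the last two terms contribute at most $1/\kappa^2$ in total. Using $\kappa^2\ge R^2/r\ge c/r$, we get
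$$\sum_{\iota\text{ heavy}}P_{\iota\iota}\le\frac{9k}{\kappa^2}\le\frac{9kr}{c}.$$

Let $P_1$ and $P_2$ be the principal submatrices of $P$ on the heavy items and on the other items. Then $P\preceq2\operatorname{diag}(P_1,P_2)$ and $P_2\preceq I/q$. Therefore
$$S_r(P)\le\frac{18kr}{c}+\frac{2r}{q}\le\frac{20kr}{c}.\tag{17}$$

It remains to account for $\Pi$. Let $\omega$ be a unit vector orthogonal to the first $i-1$ eigenvectors of $P$. Then $y=P^{1/2}\omega$ satisfies $\|y\|_2^2\le\gamma_i(P)$ and $\|y\|_1\le1$. The Courant–Fischer theorem, applied to $P^{1/2}\Pi^T\Pi P^{1/2}$, and (14) give
$$\gamma_i(\Pi P\Pi^T)\le4d\left(\gamma_i(P)+2n/c\right).$$
Summing over $i\le r$, and using (17) and $20k\le n$, we obtain (16).

### 4.6. Completing the Reduction

Suppose an algorithm achieves the ratio $c^{-\epsilon}\rho\le\rho/n^2$. If (8) is solvable, then by (15) it returns, with probability at least $2/3$, weights satisfying
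$$S_r(\Pi P\Pi^T)\ge\frac{n^2}{64}\cdot\frac{dr}{c}.$$
For large $n$ this exceeds twice the bound (16). We can thus distinguish the two cases by approximating $F_r$ at the returned weights, which takes polynomial time.

The event (13) fails with probability $o(1)$, and a constant number of repetitions gives bounded error. We have decided (8) in time $2^{O(n^{4/5}\log n)}$, contrary to the hypothesis. This proves Theorem 2.

## 5. Related Work

The convex formulation of kernel selection in two-class KFDA is due to Kim et al. (2006). Ye et al. (2008) gave multi-class formulations. Vemulapalli et al. (2014) treated general ratio-trace objectives in which all nonzero generalized eigenvalues are kept. Step 1 of our method is a problem of this known type, and the trace of (3) underlies their formulations. Yan et al. (2012) considered norm constraints on the weights, and Bach (2026) proved concavity in the kernel for a family of divergence estimates. Lin et al. (2011) allow any output dimension under a different, trace-ratio, objective. They use alternating optimization, without a global guarantee.

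The closest approximation result we know is that of Hopkins and Tiegel (2026). They approximate the $2\to q$ norm of a matrix with $d$ columns within $d^{1/4-1/(2q)}$, by testing a short list of candidate vectors built from the data. Step 2 has a similar outline. Solving one convex problem per coordinate is also a known way to find sparse vectors in a subspace (Demanet & Hand, 2014). In our setting the candidates come from the dual solution of the trace problem, and (7) controls all the eigenvalues together.

For $r=1$ and rank-one kernels, problem (4) is related to finding sparse vectors in a subspace. The hardness of such problems is studied by Bhattiprolu et al. (2025) and Bhattiprolu (2026). Our reduction uses several standard tools: testing Boolean values by division by a vanishing polynomial (see Ben-Sasson & Sudan, 2008), algebraic fingerprinting (Freivalds, 1979), and the block argument for (14) (Needell & Tropp, 2009). To our knowledge, the ratio $\rho(c,r)$ and the matching lower bound across the range of $r$ are new.

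## 6. Conclusions

We have extended kernel selection by convex optimization to any number of classes and directions, for nonnegative combinations of finitely many kernels. Two kernels, computed once, achieve the ratio $\min\{\sqrt{c-1},(c-1)/r\}$ for every $r$. Under the randomized ETH, no polynomial-time method improves this by a fixed power of $c$.

The lower bound concerns guarantees stated in terms of $c$ and $r$ alone. In our hard instances, the numbers of kernels and training examples are superpolynomial in $c$. Whether a better exponent is possible when they are bounded by a fixed power of $c$ remains open.

## A. Derivation of (2) and (3)

The calculation for (2) follows the two-class one in Kim et al. (2006). Since $\mu^j=Ua_j$, we have $\Sigma^{\rm b}=UAA^TU^T$. The square of the $j$th block of $J$ is $1/m_j$ times the centering matrix of class $j$, so $\Sigma^{\rm w}=UJJU^T$. The nonzero eigenvalues of $(\Sigma^{\rm w}+\lambda I)^{-1}\Sigma^{\rm b}$ are therefore those of
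$$A^TU^T(UJJU^T+\lambda I)^{-1}UA.$$
This matrix is positive semidefinite. Its rank is at most $c-1$, because $A\mathbf 1=0$. Substituting
$$(UJJU^T+\lambda I)^{-1}=\frac1\lambda\left[I-UJ(\lambda I+JGJ)^{-1}JU^T\right]$$
shows that it equals (2).

For (3), put $H=\lambda I+JGJ$, so that $JGA=HX_G$. Then
$$\begin{aligned}\lambda L(G,X)&=X^THX-X^THX_G-X_G^THX+A^TGA,\\ \lambda M(G)&=A^TGA-X_G^THX_G .\end{aligned}$$
The difference of these two expressions is $(X-X_G)^TH(X-X_G)$.
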